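\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}_n}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\one}{\mathbf{1}_{\Omega}}

\title{A Short Proof of Root-$n$ Consistency for Kernel Balancing\\ with Compositional Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kim and Wang (2026) proved that kernel balancing weights, with or without regression augmentation, give $\sqrt n$-consistent estimates of the effect of a compositional treatment. We give an elementary proof of this result. The imbalance of the oracle weights and the error of the sample-specific target are both double averages whose off-diagonal terms have mean zero, and one counting inequality bounds the two. This replaces the chaining argument and the Hoeffding decomposition in the original proof. The resulting bound is nonasymptotic, holds simultaneously for all augmentation functions in the reproducing kernel Hilbert space, and needs no entropy condition. It implies the original rates together with their explicit constants. The accompanying asymptotic normality theorem is also obtained, under weaker conditions on the weights and the outcome regression.
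\end{abstract}

\section{Introduction} \label{s:intro}

A daily schedule, a diet and a budget each divide a fixed total into shares. When such a composition \citep{aitchison1982} is the treatment in an observational study, one wants to know how the mean outcome responds when a share is moved from one component to another. \citet{kim2026} summarize this response by a linear projection coefficient. They estimate it with weights that minimize the worst imbalance over the unit ball of a reproducing kernel Hilbert space (RKHS), following \citet{wong2018} and \citet{wang2023}. Their main result is that the weighted estimator and its augmented version are $\sqrt n$-consistent, although the weights are not assumed to converge (their Theorems~3 and~4). They also derive a normal limit around a sample-specific target (their Theorem~5).

The original proof of the rates, which is the only one we know of, rests on eleven lemmas. It compares the fitted weights with the oracle weights, and it centers each empirical average over the covariates at its population value. This centering produces four terms that need separate treatment. Two are bounded by Dudley's entropy integral, one by a Hoeffding decomposition, and one by a variance calculation.

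In other balancing problems, entropy is known to be avoidable, because a supremum of a linear functional over a Hilbert ball is a norm. This observation underlies kernel mean matching \citep{huang2006, yu2012}. The argument closest to ours is that of \citet{kallus2020}, who combines it with the oracle comparison to prove $\sqrt n$-consistency for binary treatments; see also \citet{kallus2019}. In those problems the oracle imbalance reduces to sums of independent terms. For general treatments, the balancing target is a product of two empirical marginals computed from the same sample \citep{martinet2020, huling2024}, so the terms are dependent. Substituting the Hilbert norm bound for chaining in the original proof would still leave the four terms above.

In this paper, we omit the centering altogether. The oracle imbalance and the error of the sample-specific target already have the form $n^{-2}\sum_{i,j}h_{ij}$, where $h_{ij}$ has mean zero for $i\ne j$. The expected squared norm of such an average is a sum of $n^4$ terms, of which at most $5n^3$ are nonzero. This is the only lemma we need, and it gives both rate theorems at once. The count is the classical one from the theory of U-statistics \citep{hoeffding1948}, and RKHS-valued double averages appear, for example, in \citet{scholkopf2015}. The oracle comparison and the conditional treatment of the noise are kept from \citet{kim2026}. Our contribution is the reduction of the rest of the proof to this count, and the sharper statements that result.

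Section~\ref{s:prelim} defines the estimand, and Section~\ref{s:method} recalls the weights and the estimators. Section~\ref{s:theory} states the results. They are proved in Appendix~\ref{app:proofs}, and the counting lemma is proved in Appendix~\ref{app:lemma}.

\section{Preliminaries} \label{s:prelim}

\subsection{Causal Framework and Target Parameter}

Let $Z_i=(A_i,X_i)$, $i=1,\dots,n$, with $n\ge2$, be independent copies of $(A,X)$. The treatment $A$ takes values in the probability simplex of $\mathbb{R}^L$, so that $0<\|A\|_2\le1$, and $X$ is a covariate vector. The outcomes are
$$ Y_i=m(A_i,X_i)+\varepsilon_i . $$
Write $\cD=(Z_1,\dots,Z_n)$, $\bS=\E[AA^\intercal]$ and $\hat\bS=n^{-1}\sum_iA_iA_i^\intercal$. The target parameter is
\begin{equation} \label{eq:target}
  \bb^*=\bS^{-1}\,\E\bigl[A_1\,m(A_1,X_2)\bigr].
\end{equation}
Since $X_2$ is independent of $A_1$, this is the parameter $\bS^{-1}\E[A\,\E_X\{m(A,X)\}]$ of \citet{kim2026}. Under consistency, positivity and unconfoundedness, $a^\intercal\bb^*$ is the least squares linear approximation to the mean potential outcome at $a$.

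\subsection{Oracle Weights}

The oracle weight $w^*(a,x)=\varphi_A(a)/\varphi_{A\mid X}(a\mid x)\ge0$ is the ratio of the marginal to the conditional treatment density. Under positivity, which we assume throughout, it converts the joint law of $(A,X)$ into the product of its marginals. Thus, with $w_i^*=w^*(Z_i)$,
\begin{equation} \label{eq:oracle}
  \E\bigl[w_1^*F(A_1,X_1)-F(A_1,X_2)\bigr]=0
  \qquad\text{for every bounded measurable }F .
\end{equation}

\section{Balancing Weights and the Augmented Weighted Estimator} \label{s:method}

\subsection{Construction of the Weights}

Let $\cH$ be an RKHS of functions of $(a,x)$, with measurable kernel $K$ and unit ball $\cH(1)$. For $w\in\mathbb{R}^n$, define a linear map $T_w:\cH\to\mathbb{R}^L$ and a penalty $p(w)$ by
$$
  T_wf=\frac1{n^2}\sum_{i,j=1}^n\hat\bS^{-1}A_i\bigl\{w_if(A_i,X_i)-f(A_i,X_j)\bigr\},
  \qquad
  p(w)=\frac1{n^2}\sum_{i=1}^nw_i^2\,\|\hat\bS^{-1}A_i\|_2^2 .
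$$
The balancing criterion $S(w,f)$ of \citet{kim2026} equals $\|T_wf\|_2^2$. For a nonrandom $\lambda>0$, their weights are therefore
\begin{equation} \label{eq:weights}
  \hat w=\operatorname*{argmin}_{w\in\mathbb{R}_+^n}J(w),
  \qquad J(w)=\|T_w\|_{op}^2+\lambda\,p(w).
\end{equation}
When $\hat\bS$ is invertible, $J$ is strictly convex and coercive, so $\hat w$ is a well-defined function of $\cD$. When $\hat\bS$ is singular, we set the weights and all estimators to zero.

\subsection{Estimators and Error Decomposition}

For an augmentation function $g\in\cH$, let
$$
  \hat\bb_g=\frac1n\sum_{i=1}^n\hat\bS^{-1}A_i
  \Bigl[\hat w_i\bigl\{Y_i-g(A_i,X_i)\bigr\}+\frac1n\sum_{j=1}^ng(A_i,X_j)\Bigr].
$$
The choice $g=0$ gives the weighted estimator $\hat\bb$. The choice $g=\hat m$ gives the augmented weighted estimator $\hat\bb_{AWE}$, where $\hat m\in\cH$ is an estimate of $m$, such as a kernel ridge regression fitted on the same sample. Define the sample-specific target and the weighted noise by
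$$
  \tilde\bb=\frac1{n^2}\sum_{i,j=1}^n\hat\bS^{-1}A_i\,m(A_i,X_j),
  \qquad
  N=\frac1n\sum_{i=1}^n\hat\bS^{-1}A_i\,\hat w_i\varepsilon_i .
$$
Substituting $Y_i=m(A_i,X_i)+\varepsilon_i$ gives the usual identity for augmented estimators \citep{kallus2020, hirshberg2021},
\begin{equation} \label{eq:decomp}
  \hat\bb_g-\bb^*=T_{\hat w}(m-g)+N+(\tilde\bb-\bb^*).
\end{equation}

\section{Theoretical Properties} \label{s:theory}

\subsection{Assumptions}

The following conditions correspond to Assumptions~2--5 of \citet{kim2026}.

\begin{assumption}[Treatment Variation] \label{ass:sigma}
There is a constant $c_A>0$ with $\bS\succeq c_A\bI$.
\end{assumption}

\begin{assumption}[Errors] \label{ass:errors}
Given $\cD$, the errors $\varepsilon_i$ are independent, with mean zero and variances $\sigma_i^2\le\sigma^2<\infty$.
\end{assumption}

\begin{assumption}[Overlap] \label{ass:overlap}
There is a finite constant $C_w$ with $w^*\le C_w$.
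\end{assumption}

\begin{assumption}[Bounded Kernel] \label{ass:kernel}
We have $m\in\cH$ and $\kappa:=\sup_zK(z,z)^{1/2}<\infty$.
\end{assumption}

Assumption~\ref{ass:errors} is written in the conditional form in which Kim and Wang use it. For independent observations, it says that $\E[\varepsilon_i\mid Z_i]=0$ and $\operatorname{Var}(\varepsilon_i\mid Z_i)\le\sigma^2$. By the reproducing property, Assumption~\ref{ass:kernel} gives $\|f\|_\infty\le\kappa\|f\|_\cH$ for all $f\in\cH$.

Kim and Wang also require a product kernel $K=K_AK_X$, with factors bounded by $\kappa_A^2$ and $\kappa_X^2$, and a bound on the covering numbers $\mathsf N$ of the unit ball. In their setting, therefore,
\begin{equation} \label{eq:entropy}
  \kappa\le\kappa_A\kappa_X
  \qquad\text{and}\qquad
  \log\mathsf N\bigl(\cH(1),\|\cdot\|_\infty,\epsilon\bigr)\le B\epsilon^{-\alpha}\quad\text{for all }\epsilon>0,
\end{equation}
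where $B>0$ and $0<\alpha<2$. We use \eqref{eq:entropy} only to compare our constants with theirs.

\subsection{Theoretical Results}

Our first result covers all the estimators $\hat\bb_g$ on one event. Put
$$
  D_1=\sqrt{\frac L{c_A}}\,\bigl\{(C_w+1)\kappa+\sqrt\lambda\,C_w\bigr\},
  \qquad
  D_2=\sqrt{\frac L{c_A}}\,\bigl(1+c_A^{-1}\bigr),
  \qquad
  D_3=\frac{\sigma D_1}{\sqrt\lambda}.
$$

\begin{theorem}[Uniform Finite-Sample Bound] \label{thm:uniform}
Let Assumptions~\ref{ass:sigma}--\ref{ass:kernel} hold, and let $t>0$. With probability at least $1-60/t^2-4L/(c_An)$,
$$
  \|\hat\bb_g-\bb^*\|_2\le\frac t{\sqrt n}\bigl(\|m-g\|_\cH D_1+\|m\|_\infty D_2+D_3\bigr)
  \qquad\text{for all }g\in\cH .
$$
\end{theorem}

Because the event does not depend on $g$, the augmentation function may be chosen from the data. This yields Theorems~3 and~4 of \citet{kim2026}, whose constants are
$$
  C_1=\sqrt{\frac L{c_A}}\,\bigl\{(C_w+1)\sqrt B(\kappa_A\kappa_X)^{1-\alpha/2}+\sqrt\lambda\,C_w\bigr\},
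  \quad
  C_2=\frac{1+(1+c_A^{-2})^{1/2}}{c_A},
  \quad
  C_3=\frac{\sigma C_1}{\sqrt\lambda}.
$$

\begin{theorem}[Convergence Rates of the Two Estimators] \label{thm:rates}
Under Assumptions~\ref{ass:sigma}--\ref{ass:kernel},
$$
  \|\hat\bb-\bb^*\|_2=O_p\Bigl(n^{-1/2}\bigl(\|m\|_\cH D_1+\|m\|_\infty D_2+D_3\bigr)\Bigr).
$$
If in addition $\|\hat m-m\|_\cH=O_p(n^{-\zeta})$ for some $\zeta>0$, then
$$
  \|\hat\bb_{AWE}-\bb^*\|_2=O_p\Bigl(n^{-1/2}\bigl(n^{-\zeta}D_1+\|m\|_\infty D_2+D_3\bigr)\Bigr).
$$
Under \eqref{eq:entropy}, we have $D_k\le C_k/\sqrt{\log2}$ for $k=1,2,3$, so both statements hold with $C_k$ in place of $D_k$.
\end{theorem}

For $\lambda\asymp1$, both estimators are thus $\sqrt n$-consistent with any bounded kernel. The limit distribution needs two further conditions.

\begin{assumption}[Third Moments] \label{ass:third}
There is a finite constant $C_\varepsilon$ with $\E[|\varepsilon_i|^3\mid\cD]\le C_\varepsilon$ for all $i$, almost surely.
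\end{assumption}

\begin{assumption}[Stability of the Weights] \label{ass:stable}
We have $\|\hat w\|_\infty=o_p(n^{1/2})$. Moreover, for some $c_V>0$, the probability that $n^{-1}\sum_i\hat w_i^2\sigma_i^2A_iA_i^\intercal\succeq c_V\bI$ tends to one.
\end{assumption}

\begin{theorem}[Asymptotic Normality] \label{thm:normal}
Let Assumptions~\ref{ass:sigma}--\ref{ass:stable} hold, with $\lambda\asymp1$ and $\|\hat m-m\|_\cH=o_p(1)$. Put $\hat\varepsilon_i=Y_i-\hat m(A_i,X_i)$ and
$$
  \hat\bV_n=\hat\bS^{-1}\Bigl(\frac1n\sum_{i=1}^n\hat w_i^2\hat\varepsilon_i^2A_iA_i^\intercal\Bigr)\hat\bS^{-1}.
$$
Then $\sqrt n\,\hat\bV_n^{-1/2}(\hat\bb_{AWE}-\tilde\bb)\overset d\longrightarrow\mathcal N(\mathbf 0,\bI)$.
\end{theorem}

This contains Theorem~5 of \citet{kim2026}, which additionally assumes \eqref{eq:entropy}, a polynomial rate for $\hat m$, and $\|\hat w\|_\infty=o_p(n^{1/6})$.

\begin{remark}
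Like the original theorems, these results concern the exact minimizer \eqref{eq:weights}. They do not address its low-rank approximation or a data-driven choice of $\lambda$.
\end{remark}

\appendix

\section{Proofs of Main Results} \label{app:proofs}

For an array $(h_{ij})$, we write $\bar h=n^{-2}\sum_{i,j=1}^nh_{ij}$.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $U_i=\bS^{-1/2}A_i$ and $\bG=n^{-1}\sum_iU_iU_i^\intercal$. Then $\E\bG=\bI$, $\E\|U_i\|_2^2=L$ and $\|U_i\|_2^2\le1/c_A$, so
$$ \E\|\bG-\bI\|_F^2\le n^{-1}\E\|U_1\|_2^4\le L/(c_An). $$
The event $\Omega=\{\|\bG-\bI\|_F\le1/2\}$ therefore has probability at least $1-4L/(c_An)$. On $\Omega$, the matrix $\hat\bS=\bS^{1/2}\bG\bS^{1/2}$ is invertible, and
$$
  \hat\bS^{-1}A_i=\bM U_i,\qquad\text{where}\quad\bM=\bS^{-1/2}\bG^{-1},\quad\|\bM\|_{op}^2\le4/c_A .
$$
We bound the three terms of \eqref{eq:decomp} in mean square on $\Omega$.

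\medskip\noindent\emph{Imbalance.}
Let $\phi_{ij}=K((A_i,X_j),\cdot)$, and define
$$ h_{ij}=\bigl(U_{il}\,(w_i^*\phi_{ii}-\phi_{ij})\bigr)_{l=1}^L\in\cH^L . $$
Since $\|\phi_{ij}\|_\cH\le\kappa$, we have $\E\|h_{ij}\|^2\le L(C_w+1)^2\kappa^2$. For fixed $v=(f_1,\dots,f_L)\in\cH^L$, identity \eqref{eq:oracle} with $F(a,x)=\sum_l(\bS^{-1/2}a)_lf_l(a,x)$ says that $\E\langle h_{12},v\rangle=0$. Lemma~\ref{lem:count} thus gives $\E\|\bar h\|^2\le5L(C_w+1)^2\kappa^2/n$.

On $\Omega$, the reproducing property gives $T_{w^*}f=\bM(\langle\bar h_l,f\rangle_\cH)_{l=1}^L$, where $\bar h_l$ is the $l$th coordinate of $\bar h$. Hence $\|T_{w^*}\|_{op}\le\|\bM\|_{op}\|\bar h\|$ by Cauchy--Schwarz. Also, $p(w^*)\le\|\bM\|_{op}^2C_w^2n^{-2}\sum_i\|U_i\|_2^2$. The oracle weights are feasible in \eqref{eq:weights}, so
\begin{equation} \label{eq:J}
  \E[\one J(\hat w)]\le\E[\one J(w^*)]
  \le\frac{4L}{c_An}\bigl\{5(C_w+1)^2\kappa^2+\lambda C_w^2\bigr\}
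  \le\frac{20D_1^2}n .
\end{equation}
In particular, $\E[\one\|T_{\hat w}\|_{op}^2]\le20D_1^2/n$.

\medskip\noindent\emph{Noise.}
Both $\hat w$ and $\Omega$ are determined by $\cD$. On $\Omega$, Assumption~\ref{ass:errors} gives $\E[\|N\|_2^2\mid\cD]\le\sigma^2p(\hat w)\le\sigma^2J(\hat w)/\lambda$. By \eqref{eq:J}, $\E[\one\|N\|_2^2]\le20D_3^2/n$.

\medskip\noindent\emph{Target.}
On $\Omega$ we have $\tilde\bb-\bb^*=\bM\bar r$, where
$$ r_{ij}=U_i\bigl\{m(A_i,X_j)-A_i^\intercal\bb^*\bigr\}\in\mathbb{R}^L . $$
Definition \eqref{eq:target} gives $\E r_{12}=0$ and $\|\bb^*\|_2\le\|m\|_\infty/c_A$. The latter implies $\E\|r_{ij}\|_2^2\le L(1+c_A^{-1})^2\|m\|_\infty^2$. By Lemma~\ref{lem:count}, $\E[\one\|\tilde\bb-\bb^*\|_2^2]\le20\|m\|_\infty^2D_2^2/n$.

\medskip
By Markov's inequality, the bounds
$$
  \|T_{\hat w}\|_{op}\le\frac{tD_1}{\sqrt n},\qquad
  \|N\|_2\le\frac{tD_3}{\sqrt n},\qquad
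  \|\tilde\bb-\bb^*\|_2\le\frac{t\|m\|_\infty D_2}{\sqrt n}
$$
all hold on $\Omega$ outside an event of probability at most $60/t^2$. None of them involves $g$, and inserting them in \eqref{eq:decomp} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The two rates are the cases $g=0$ and $g=\hat m$ of Theorem~\ref{thm:uniform}. It remains to compare the constants.

Since $Lc_A\le\operatorname{tr}\bS\le1$, we have $\sqrt{L/c_A}\le1/c_A$, and so $D_2\le C_2$. If $0<\epsilon<\kappa$, choose $z$ with $K(z,z)>\epsilon^2$ and put $f=K(z,\cdot)/K(z,z)^{1/2}$. The functions $f$ and $-f$ lie in $\cH(1)$ and differ by more than $2\epsilon$ at $z$, so no single ball of radius $\epsilon$ covers both. By \eqref{eq:entropy}, $\log2\le B\epsilon^{-\alpha}$. Letting $\epsilon\uparrow\kappa$ gives $\kappa^\alpha\le B/\log2$, which is also true if $\kappa=0$. Therefore
$$
  \kappa=\kappa^{\alpha/2}\kappa^{1-\alpha/2}\le\sqrt{B/\log2}\;(\kappa_A\kappa_X)^{1-\alpha/2},
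$$
and the bounds on $D_1$ and $D_3$ follow.
\end{proof}

The last proof uses Lyapunov's central limit theorem in the following form. Suppose that each row of a triangular array consists of independent centered vectors in $\mathbb{R}^L$ whose covariance matrices sum to $\bI$. If the sum of their third absolute moments tends to zero, then the row sums converge in law to $\mathcal N(\mathbf 0,\bI)$.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Let $b_i=n^{-1/2}\hat w_i\bM U_i$ on $\Omega$ and $b_i=0$ otherwise, and put $\xi_i=b_i\varepsilon_i$. Since $\lambda\asymp1$ and $\mathbb{P}(\Omega)\to1$, the bound \eqref{eq:J} shows that $\sqrt n\|T_{\hat w}\|_{op}$ and $\sum_i\|b_i\|_2^2=\one\,np(\hat w)$ are $O_p(1)$. By \eqref{eq:decomp},
\begin{equation} \label{eq:linear}
  \sqrt n(\hat\bb_{AWE}-\tilde\bb)=\sum_{i=1}^n\xi_i+o_p(1).
\end{equation}
Moreover, $\max_i\|b_i\|_2\le2\|\hat w\|_\infty/(c_A\sqrt n)=o_p(1)$, so
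$$
  \ell_n:=\sum_i\E\bigl[\|\xi_i\|_2^3\mid\cD\bigr]\le C_\varepsilon\max_i\|b_i\|_2\sum_i\|b_i\|_2^2=o_p(1).
$$

The conditional covariance $\bV_n=\sum_i\sigma_i^2b_ib_i^\intercal$ of $\sum_i\xi_i$ is $O_p(1)$. Since $\hat\bS\preceq\bI$, Assumption~\ref{ass:stable} gives $\bV_n\succeq c_V\hat\bS^{-2}\succeq c_V\bI$ with probability tending to one. Every subsequence therefore has a further subsequence along which, almost surely, $\ell_n\to0$ and eventually $\bV_n\succeq c_V\bI$. Along it, Lyapunov's theorem applies given $\cD$, and bounded convergence of the conditional characteristic functions removes the conditioning. Hence
\begin{equation} \label{eq:clt}
  \bV_n^{-1/2}\sum_{i=1}^n\xi_i\overset d\longrightarrow\mathcal N(\mathbf 0,\bI).
\end{equation}

To replace $\bV_n$ by $\hat\bV_n$, let $\bXi$ and $\hat\bXi$ be the $L\times n$ matrices with columns $b_i\varepsilon_i$ and $b_i\hat\varepsilon_i$. Split each term of $\bXi\bXi^\intercal=\sum_i\xi_i\xi_i^\intercal$ according to whether $\|\xi_i\|_2\le1$, and center both parts given $\cD$. The first parts have total conditional variance at most $\ell_n$, because $\|\xi_i\|_2^4\le\|\xi_i\|_2^3$ there. The second parts have total conditional mean norm at most $\ell_n$ before centering, because $\|\xi_i\|_2^2\le\|\xi_i\|_2^3$ there. Thus
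$$
  \E\bigl[\|\bXi\bXi^\intercal-\bV_n\|_F\mid\cD\bigr]\le\sqrt{\ell_n}+2\ell_n=o_p(1).
$$
The conditional Markov inequality gives $\bXi\bXi^\intercal=\bV_n+o_p(1)$, and taking traces gives $\|\bXi\|_F=O_p(1)$. Also,
$$
  \|\hat\bXi-\bXi\|_F^2\le\kappa^2\|\hat m-m\|_\cH^2\sum_i\|b_i\|_2^2=o_p(1).
$$
Since $\hat\bV_n=\hat\bXi\hat\bXi^\intercal$ on $\Omega$, it follows that $\hat\bV_n=\bV_n+o_p(1)$. The inverse square root is uniformly continuous on compact sets of positive definite matrices, so $\hat\bV_n^{-1/2}\bV_n^{1/2}=\bI+o_p(1)$ and $\hat\bV_n^{-1/2}=O_p(1)$. The result now follows from \eqref{eq:linear}, \eqref{eq:clt} and Slutsky's theorem.
\end{proof}

\section{Auxiliary Lemma} \label{app:lemma}

\begin{lemma} \label{lem:count}
Let $Z_1,\dots,Z_n$ be independent and identically distributed. Let $h_{ij}=h(Z_i,Z_j)$, where $h$ takes values in a real Hilbert space and $\langle h(z_1,z_2),h(z_3,z_4)\rangle$ is jointly measurable. Suppose that $\E\langle h_{12},v\rangle=0$ for every fixed $v$, and that $\E\|h_{ij}\|^2\le s^2$ for all $i$ and $j$, including $i=j$. Then
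$$ \E\|\bar h\|^2\le5s^2/n . $$
\end{lemma}

\begin{proof}
We have $\E\|\bar h\|^2=n^{-4}\sum_{i,j,k,l}\E\langle h_{ij},h_{kl}\rangle$, and each expectation is at most $s^2$ by Cauchy--Schwarz. If $i\ne j$ and $\{i,j\}\cap\{k,l\}=\emptyset$, conditioning on $(Z_k,Z_l)$ shows that the expectation is zero. Every other quadruple satisfies one of the five equations $i=j$, $i=k$, $i=l$, $j=k$, $j=l$, and each equation has $n^3$ solutions.
\end{proof}

\end{document}
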